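# The cost of weak effect heredity: sharp run size exponents for tensor-product emulation with noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical shrinkage Gaussian process of Tang, Mak and Dunson (2023) is motivated by strong effect heredity, and its authors propose extending it to weak heredity. We determine the limits of any such extension. We consider response surfaces with $s$ weakly hereditary effects in $d$ inputs, where $s\le d\le e^s$. The basis is the tensor power of a fixed finite orthonormal system of algebraic or trigonometric polynomials. The noise is Gaussian, and every active coefficient is at least as large as the noise level. The best one-batch design needs $\exp\{\Gamma s+o(s)\}$ runs, where $\Gamma\ge0$ is given by a minimax formula in the univariate basis. For the sinusoidal basis with $K$ frequencies, the run size is polynomial for $K\le4$ and exponential for $K\ge5$. When $\Gamma>0$ and the nonconstant basis functions have equal sup norms, a polynomial run size becomes possible at a sharp threshold of $\log s/\log\rho$ sequential batches, for an explicit $\rho>1$. For the sinusoidal basis with $K+1\ge7$ prime, we also find the exact exponent for every fixed number of batches. The lower bounds hold for all designs and all priors.

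## 1 Introduction

An emulator must learn a function of many inputs from a small number of expensive runs. This requires structure, and a common choice is *effect heredity* (Hamada and Wu, 1992; Chipman, 1996). Under strong heredity, an interaction can be active only if all of its parents are active. Under weak heredity, one active parent is enough.

Tang, Mak and Dunson (2023) use strong heredity to motivate the hierarchical shrinkage Gaussian process (HierGP), a prior on the coefficients of a basis expansion. They prove consistency for it. For a horseshoe variant, their Theorem 4 gives a squared contraction rate of order $s\log(\text{number of basis functions})/n$, with $s$ active effects and $n$ runs, under a restricted eigenvalue condition on the design. They close by asking about the curse of dimensionality and about priors that capture weak heredity. There are at most $(sKd)^s$ weakly hereditary models of size $s$ when each of $d$ inputs has $K$ nonconstant basis functions. One might therefore expect that a good prior and a good design would give a similar rate.

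We show that this can fail for every prior and every design, and we compute by how much. Our results concern exactly sparse expansions observed with Gaussian noise, with $K$ fixed, $s\le d\le e^s$, and active coefficients no smaller than the noise level.

- **One batch.** The optimal run size is $\exp\{\Gamma s+o(s)\}$. The exponent is positive exactly when some weighted geometric mean of the moduli of the univariate basis functions stays below one.
- **Several batches.** Suppose $\Gamma>0$ and the nonconstant basis functions have equal sup norms. An effect that has been found can then be used to amplify its descendants, and the exponent decays geometrically in the number of batches. We identify the decay ratio. Under one further condition, we identify the exponent itself.
- **The sinusoidal basis.** For the basis in the emulation experiments of Tang et al., normalized and with the constant added, $\Gamma>0$ exactly when $K\ge5$.

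The closest earlier results are sufficient conditions for sparse approximation. For lower sets, a version of strong heredity, Chkifa et al. (2018) obtain polynomial run sizes in the Chebyshev and Legendre bases. For general supports, the bound of Adcock et al. (2022) with an optimized sampling measure contains the factor $\int\max_{\mathbf k}|\phi_{\mathbf k}|^2$, which is exponential in $d$ for our bases. Such bounds do not decide whether exponential growth is necessary. Weinberger (2026) proves exponential lower bounds for noisy polynomial regression on the Boolean cube under random sampling, and Erginbas et al. (2026) use adaptive queries to learn sparse expansions in the AND basis. With arbitrary unit-norm linear measurements, adaptivity improves sparse estimation by at most a logarithmic factor (Arias-Castro et al., 2013). We know of no earlier exact exponent over all designs for the present problem, with one batch or several.

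Section 2 specifies the model, and Section 3 describes a batch sampling procedure. Section 4 states the run size results, and Section 5 applies them to the sinusoidal basis. Section 6 concludes. Proofs are in the Appendix.

## 2 Model Specification

### 2.1 Expansions and heredity

Fix $K\ge1$ and continuous functions $\psi_0\equiv1,\psi_1,\dots,\psi_K$ that are orthonormal in $L^2[0,1]$. For $\mathbf k\in\{0,\dots,K\}^d$, let
$$\phi_{\mathbf k}(\mathbf x)=\prod_{m=1}^d\psi_{k_m}(x_m),\qquad \mathbf x\in[0,1]^d.$$
The *order* $r(\mathbf k)$ is the number of nonzero entries of $\mathbf k$. A *parent* of $\mathbf k$ is obtained by setting one nonzero entry to zero. An *ancestor* is obtained by setting any set of entries to zero, so $\mathbf k$ is its own ancestor.

A set $S$ containing $\mathbf 0$ is *weakly hereditary* if each nonzero member has a parent in $S$. It is *strongly hereditary* if all parents of its members lie in $S$. Define
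$$\mathcal W(s)=\Big\{f=\sum_{\mathbf k\in S}\lambda_{\mathbf k}\phi_{\mathbf k}:\ S\text{ weakly hereditary},\ |S|\le s,\ |\lambda_{\mathbf k}|\ge1\text{ for all }\mathbf k\in S\Big\}.$$
The bound on the coefficients ensures that heredity is not met by a negligible parent. Orders are at most $s-1$ under weak heredity, and at most $\log_2s$ under strong heredity. Throughout, $2\le s\le d\le e^s$, and asymptotic statements hold as $s\to\infty$, uniformly over such $d$.

### 2.2 Batch designs

We observe
$$y_i=f(\mathbf x_i)+\epsilon_i,\qquad \epsilon_i\overset{i.i.d.}{\sim}N(0,1).$$
A *$B$-batch procedure* takes its runs in at most $B$ batches and then returns an estimate $\hat f$. The size and design points of a batch may depend on all earlier batches. The procedure may know $s$ and may be randomized. In particular, $\hat f$ may be a posterior mean or a posterior draw under any prior.

The *run size* $n_B(s,d)$ is the least $n$ for which some $B$-batch procedure with at most $n$ runs satisfies
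$$\mathbb P_f\big(\|\hat f-f\|_2\le1/2\big)\ge2/3\qquad\text{for all }f\in\mathcal W(s).$$
Since runs can be replicated, changing the noise variance to $\theta^2>0$ changes $n_B$ by a factor of at most $\lceil\max(\theta^2,\theta^{-2})\rceil$.

### 2.3 Constants of the basis

Let $q=(q_1,\dots,q_K)$ range over probability vectors. For $0<p\le2$, put
$$\Lambda_q(p)=\log\max_{x\in[0,1]}\sum_{j=1}^Kq_j|\psi_j(x)|^p,\qquad \Lambda(p)=\min_q\Lambda_q(p).$$
With the convention $0\log0=0$, define
$$\Gamma=-\inf_{0<p\le2}\Lambda(p),\qquad V=\inf_q\max_x\sum_{j=1}^Kq_j\log|\psi_j(x)|,\qquad \beta=\max_{j\ge1}\log\|\psi_j\|_\infty.$$
As $p\downarrow0$, power means decrease to the geometric mean, uniformly in $x$ by Dini's theorem. Hence
$$V=\inf_{0<p\le2}\Lambda(p)/p,\qquad pV\le\Lambda(p)\le p\beta.\tag{1}$$
It follows that $\Gamma\ge0$, and that $\Gamma>0$ if and only if $V<0$.

Call $q$ *admissible* if $\Lambda_q(p)<0$ for some $p$. For admissible $q$, define $u_b=u_b(q)$ by $u_0=0$ and
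$$u_b=u_{b-1}+\inf\Big\{\frac{1+p\beta u_{b-1}}{-\Lambda_q(p)}:\ 0<p\le2,\ \Lambda_q(p)<0\Big\}.\tag{2}$$
We will see that $u_B\log n$ limits the interaction order that $n$ runs in $B$ batches can reach.

## 3 Batch Sampling

The upper bounds use the following design. Inputs that appear in a known effect are placed near the peaks of its factors. The other inputs are drawn from a distribution chosen for the basis.

Fix $0<\varepsilon<\beta$. When all $\psi_j$ with $j\ge1$ have the same sup norm, choose intervals $I_j$ of positive length on which $|\psi_j|\ge e^{\beta-\varepsilon}$. For an index $\mathbf h$ and a distribution $\mu$ on $[0,1]$, let $\nu_{\mathbf h,\mu}$ be the product distribution with $x_m$ uniform on $I_{h_m}$ if $h_m\ne0$, and $x_m\sim\mu$ otherwise. The first batch uses only $\mathbf h=\mathbf 0$, so it needs no condition on the sup norms.

**Algorithm 1: Batch sampling under weak heredity**

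*Inputs*: integers $0=U_0<U_1<\dots<U_B$, a batch size $n_0$, and a finite set $\mathcal M$ of distributions on $[0,1]$.

Set $\hat S=\{\mathbf 0\}$. For $b=1,\dots,B$:

1. Let $A_b$ be the set of members of $\hat S$ of order $U_{b-1}$, and leave the loop if it is empty. Let $H_b$ be the set of indices of order at most $U_b$ that have an ancestor in $A_b$.
2. Take $n_0$ independent runs from the uniform mixture of the $\nu_{\mathbf h,\mu}$ with $\mathbf h\in A_b$ and $\mu\in\mathcal M$.
3. Fit these runs by least squares over all expansions with at most $s$ terms, each of order less than $s$.
4. For each $\mathbf k\in H_b$ whose fitted coefficient exceeds $1/2$ in modulus, add $\mathbf k$ to $\hat S$ and record the coefficient as $\hat\lambda_{\mathbf k}$.

Return $\hat f=\sum_{\mathbf k\in\hat S}\hat\lambda_{\mathbf k}\phi_{\mathbf k}$, with unrecorded coefficients set to zero.

Step 3 is an exhaustive search. We use the algorithm to bound the number of runs and make no claim about computing time.

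## 4 Run Size Results

We will require some of the following assumptions.

- **(C1)** *Regularity*: There are $c_0,C_0>0$ such that, for all nonzero $c\in\mathbb R^{K+1}$ and all $t>0$, the set $\{x:|c^T\psi(x)|\le t\|c\|_\infty\}$ has Lebesgue measure at most $C_0t^{c_0}$, where $\psi=(\psi_0,\dots,\psi_K)^T$. By the Remez inequality, this holds if the $\psi_j$ are all algebraic polynomials or all trigonometric polynomials.
- **(C2)** *Equal peaks*: $\|\psi_j\|_\infty=e^\beta$ for every $j\ge1$.
- **(C3)** *Common optimal weights*: There is a $q^*$ with $\Lambda_{q^*}(p)=\Lambda(p)$ for all $0<p\le2$.

Under (C1), $V$ is finite and $\beta>0$. We begin with a lower bound that needs none of these assumptions.

**Theorem 1 (Lower bound).** *Let $q$ be admissible and $B\ge1$. Then*
$$n_B(s,d)\ge\frac1{50s^2}\exp\Big\{\frac{s-1}{u_B(q)}\Big\}.$$
*Moreover, for every $B$-batch procedure with at most $n$ runs, there is an $f\in\mathcal W(s)$ with $\|f\|_2^2=s$ and*
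$$\mathbb E_f\|\hat f-f\|_2^2\ge s-9-u_B(q)\log(ns^4).$$

Thus, if $V<0$, $B$ is fixed and $n=e^{o(s)}$, every emulator has asymptotically the same error as $\hat f=0$ on some surface in the class. The next theorem shows that the exponent is sharp for one batch.

**Theorem 2 (One batch).** *Suppose (C1) holds.*

*(a) We have $\log n_1(s,d)=\Gamma s+o(s)$.*

*(b) If $V>0$, then $n_1(s,d)\le s^C$, where $C$ depends only on the basis. The same bound holds for any value of $V$ if the class is restricted to strongly hereditary sets.*

*(c) If $|\lambda_{\mathbf k}|\ge1$ is weakened to $\lambda_{\mathbf k}\ne0$ in the definition of $\mathcal W(s)$, the run size is $\exp\{\Gamma s+o(s)\}$, both for one batch and for an unlimited number of batches.*

Part (b) is included for contrast; its second statement parallels the lower-set results of Chkifa et al. (2018). Part (c) shows that extra batches cannot lower the exponent when parents may be arbitrarily small.

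These results do not contradict Theorem 4 of Tang et al., because its design condition (B2) cannot hold with a useful constant here. That condition requires in particular that $\sum_i\phi_{\mathbf k}(\mathbf x_i)^2\ge n\lambda_0$ for every basis function. Drawing the entries of $\mathbf k$ independently from $q$, and using $y^2\wedge1\le|y|^p$, gives
$$\min_{\mathbf k}\sum_{i=1}^n\big\{\phi_{\mathbf k}(\mathbf x_i)^2\wedge1\big\}\le ne^{-\Gamma d}.$$
So for the full tensor basis, every design with $n<e^{\Gamma d}$ has $\lambda_0\le e^{-\Gamma d}$.

We now return to $\mathcal W(s)$ and allow several batches.

**Theorem 3 (Several batches).** *Suppose (C1) and (C2) hold and $V<0$. Put $\rho=1+\beta/|V|$.*

*(a) For every $0<\delta<\rho-1$, there is a constant $C$ such that, for all $B\ge1$,*
$$s^{-C}\exp\big\{s(\rho+\delta)^{-B}/C\big\}\le n_B(s,d)\le s^C\exp\big\{Cs(\rho-\delta)^{-B}\big\}.$$

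*(b) If (C3) also holds, then for every fixed $B$,*
$$\log n_B(s,d)=\frac{s}{u_B(q^*)}+o(s).$$

Part (a) gives a sharp threshold. Fix $0<\eta<1$. If $B\ge(1+\eta)\log s/\log\rho$, polynomially many runs suffice. If $B\le(1-\eta)\log s/\log\rho$, at least $\exp(s^{\eta/2})$ runs are needed for large $s$.

The main difficulty in the upper bounds is cancellation. A design may make one effect large while the other effects, whose coefficients are unrestricted, offset it. Lemmas 2 and 3 show that, with at least inverse polynomial probability, this costs only a polynomial factor in $s$, whatever the interaction orders. The exponents are therefore determined by the behavior of a single product $\phi_{\mathbf k}$.

## 5 Application to the Sinusoidal Basis

The emulation experiments of Tang et al. use products of the functions $\sin(2\pi jx)$, truncated at $K=4$ or $K=8$. We add the constant and normalize, so that $\psi_j(x)=\sqrt2\sin(2\pi jx)$ for $1\le j\le K$. Then (C1) and (C2) hold, with $\beta=\frac12\log2$.

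**Theorem 4 (Sinusoidal basis).** *For this basis:*

*(a) $V>0$ if $K\le4$, and $V<0$ if $K\ge5$.*

*(b) If $K+1$ is prime, then (C3) holds with $q_j^*\propto K+1-j$, and*
$$\Lambda(p)=\log\Big\{\frac1K\sum_{j=1}^K\Big(\sqrt2\sin\frac{\pi j}{K+1}\Big)^p\Big\},\qquad V=\frac{\log(K+1)}K-\frac{\log2}2.\tag{3}$$

The two truncation levels used by Tang et al. thus lie on opposite sides of the transition. For prime $K+1\ge7$, equations (2) and (3) give the exact exponent for each fixed number of batches, and
$$\rho=1+\frac{K\log2}{K\log2-2\log(K+1)}.$$
This ratio tends to $2$ as $K$ grows, so the threshold approaches $\log_2s$ batches.

Numerically, (3) gives $\Gamma\approx0.002$ at $K=6$ and $\Gamma\approx0.11$ in the limit of large $K$. The obstruction therefore concerns high-order interactions in many inputs. It has no bearing on experiments with $d=2$ or $3$.

## 6 Conclusion

Replacing strong heredity by weak heredity can change the run size from polynomial to exponential, and no shrinkage prior can prevent this. Two remedies remain: a basis with $V>0$, or sequential experimentation. For bases with equal peaks and parents above the noise level, logarithmically many batches are necessary and sufficient for the second remedy.

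Several cases remain open. When $V=0$, we show only that the run size is subexponential. Without (C3), we do not determine the exact exponent for a fixed $B\ge2$. Our lower bounds require noise, and our upper bounds require exact sparsity. It would also be useful to attain Theorem 3 with a computationally tractable posterior.

## References

Abbe, E., Boix-Adserà, E., Brennan, M., Bresler, G., and Nagaraj, D. (2021). The staircase property: How hierarchical structure can guide deep learning. *Advances in Neural Information Processing Systems*, 34.

Adcock, B., Cardenas, J. M., Dexter, N., and Moraga, S. (2022). Towards optimal sampling for learning sparse approximations in high dimensions. *arXiv:2202.02360*.

Arias-Castro, E., Candès, E. J., and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59:472–481.

Atkinson, F. V. (1961). On a problem of Erdős and Szekeres. *Canadian Mathematical Bulletin*, 4:7–12.

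Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Chipman, H. (1996). Bayesian variable selection with related predictors. *Canadian Journal of Statistics*, 24:17–36.

Chkifa, A., Dexter, N., Tran, H., and Webster, C. G. (2018). Polynomial approximation via compressed sensing of high-dimensional functions on lower sets. *Mathematics of Computation*, 87:1415–1450.

Cohn, H. and Kumar, A. (2007). Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society*, 20:99–148.

De, A., Saks, M., and Tang, S. (2016). Noisy population recovery in polynomial time. *arXiv:1602.07616*.

Erginbas, Y. E., Kang, J. S., Polito, E., and Ramchandran, K. (2026). Adaptive sparse Möbius transforms for learning polynomials. *arXiv:2602.06246*.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47.

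Hamada, M. and Wu, C. F. J. (1992). Analysis of designed experiments with complex aliasing. *Journal of Quality Technology*, 24:130–137.

Lovett, S. and Zhang, J. (2015). Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *ACM Symposium on Theory of Computing*.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10:451–463.

Tang, T., Mak, S., and Dunson, D. (2023). Hierarchical shrinkage Gaussian processes: Applications to computer code emulation and dynamical system recovery. *arXiv:2302.00755*.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93.

Weinberger, T. (2026). Subspace uncertainty and sharp sampling thresholds on the Boolean cube. *arXiv:2610.12358*.

Wigderson, A. and Yehudayoff, A. (2012). Population recovery and partial identification. In *IEEE Symposium on Foundations of Computer Science*.

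## Appendix A: Technical Proofs

### A.1 Proof of Theorem 1

We use a random staircase function (cf. Abbe et al., 2021) and compare the experiment with one that reveals a limited part of the staircase in each batch. Arguments of this type are standard in parallel optimization (Nemirovski, 1994).

**Lemma 1.** *Fix a procedure and a distribution for $f$. Let $P$ be the joint law of $f$, the data and $\hat f$. Let $Q$ be the corresponding law when the $i$-th response has mean $f(\mathbf x_i)-\delta_i$, where $\delta_i$ is a function of $f$, $\mathbf x_i$ and the batch number. If $I=\mathbb E_Q\sum_i(\delta_i^2\wedge1)$, then $\mathrm{TV}(P,Q)\le I+\sqrt I$.*

*Proof.* Let $R$ be the law when the mean is $f(\mathbf x_i)$ if $|\delta_i|\le1$, and $f(\mathbf x_i)-\delta_i$ otherwise. The chain rule gives $\mathrm{KL}(Q\|R)\le I/2$. By Pinsker's inequality, $\mathrm{TV}(Q,R)\le\sqrt I/2$. The laws $P$ and $R$ agree on the event $E$ that all $|\delta_i|\le1$. Hence
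$$\mathrm{TV}(P,R)\le R(E^c)\le Q(E^c)+\sqrt I/2\le I+\sqrt I/2.\qquad\square$$

*Proof of Theorem 1.* Draw $k_1,\dots,k_{s-1}$ independently from $q$, and draw independent uniform signs $\xi_0,\dots,\xi_{s-1}$. Put
$$\varphi_r(\mathbf x)=\prod_{m=1}^r\psi_{k_m}(x_m),\qquad f=\sum_{r=0}^{s-1}\xi_r\varphi_r.$$
Then $f\in\mathcal W(s)$ and $\|f\|_2^2=s$.

Fix $L>0$. Let $t_b=\lfloor L(u_b-u_{b-1})\rfloor$ and $T_b=t_1+\dots+t_b$, so that $T_b\le Lu_b$. Since $t_b+1>L(u_b-u_{b-1})$, definition (2) provides $p_b\in(0,2]$ with $\Lambda_q(p_b)<0$ and
$$p_b\beta Lu_{b-1}+(t_b+1)\Lambda_q(p_b)\le-L.$$

Apply Lemma 1 with $\delta_i=\sum_{r>T_b}\xi_r\varphi_r(\mathbf x_i)$ for the runs in batch $b$. Under $Q$, the size and design points of batch $b$ are independent of $(k_m)_{m>T_{b-1}}$. Condition on them. For a point $\mathbf x_i$ of this batch and $r>T_b$, bound each of the first $T_{b-1}$ factors of $\varphi_r$ by $e^\beta$ and average over the rest. The conditional mean of $|\varphi_r(\mathbf x_i)|^{p_b}$ is then at most
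$$\exp\{p_b\beta T_{b-1}+(r-T_{b-1})\Lambda_q(p_b)\}\le e^{-L}.$$
Also,
$$\delta_i^2\wedge1\le s\sum_{r>T_b}\{\varphi_r(\mathbf x_i)^2\wedge1\}\le s\sum_{r>T_b}|\varphi_r(\mathbf x_i)|^{p_b}.$$
Therefore $I\le ns^2e^{-L}$.

Under $Q$, the signs $\xi_r$ with $r>T_B$ are independent of $(\hat f,k_1,\dots,k_{s-1})$. If $L<(s-1)/u_B$, these signs include $\xi_{s-1}$, and so $Q(\|\hat f-f\|_2\le1/2)\le1/2$. Success with probability $2/3$ under $P$ then requires $I+\sqrt I\ge1/6$, which implies $I\ge1/50$. Letting $L\uparrow(s-1)/u_B$ proves the first claim.

For the second claim, take $L=\log(ns^4)$, so that $\mathrm{TV}(P,Q)\le2/s$. Projecting $\hat f$ onto the $L^2$ ball of radius $\sqrt s$ does not increase its squared error, and makes that error at most $4s$. Under $Q$, each sign with $r>T_B$ contributes at least one to the expected squared error. Hence
$$\mathbb E_P\|\hat f-f\|_2^2\ge(s-1-T_B)-4s\cdot\frac2s\ge s-9-Lu_B.\qquad\square$$

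### A.2 Cancellation in sparse expansions

Assume (C1) from now on. Call a product distribution on $[0,1]^d$ *$D$-regular* if each marginal has a density bounded by $D$. In this subsection, constants depend only on $D$ and the basis.

Put $\alpha=\min(1,c_0/2)$. Under a $D$-regular distribution, (C1) gives $\mathbb E|c^T\psi(x_m)|^{-\alpha}\le C\|c\|_\infty^{-\alpha}$. Integrating one coordinate at a time, we obtain, for every set $T$ of coordinates,
$$\mathbb E\Big|\sum_{\mathbf j\in\{0,\dots,K\}^T}c_{\mathbf j}\prod_{m\in T}\psi_{j_m}(x_m)\Big|^{-\alpha}\le C^{|T|}\|c\|_\infty^{-\alpha}.\tag{4}$$
In particular, a nonzero expansion is nonzero almost surely.

The next proof isolates one term of an expansion, as is done in population recovery (Wigderson and Yehudayoff, 2012; Lovett and Zhang, 2015). It combines the inclusion–exclusion polynomial used by De et al. (2016) with subsampling at dyadic rates (Valiant and Vazirani, 1986).

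**Lemma 2.** *Let $g=\sum\lambda_{\mathbf k}\phi_{\mathbf k}$ have at most $N$ terms, each of order at most $r$, and put $\ell=\log(8N)$. Under a $D$-regular distribution, each term $\mathbf k$ satisfies*
$$\mathbb P\Big(|g|\ge e^{-C_1\ell\log(2+r/\ell)}\,|\lambda_{\mathbf k}\phi_{\mathbf k}|\Big)\ge7/8.$$

*Proof.* Write $\omega=\ell\log(2+r/\ell)$. For each term $\mathbf k'$, let $\Delta_{\mathbf k'}=\{m:k'_m\ne k_m\}$. For $\mathbf k'\ne\mathbf k$, these sets are nonempty and have size at most $2r$. Put those of size at most $3\ell$ in class $0$. For $i\ge1$, put those of size in $(3\ell\,2^{i-1},3\ell\,2^i]$ in class $i$. There are at most $C\log(2+r/\ell)$ nonempty classes.

For each class $i$, there is a set $R_i$ of coordinates with $1\le|\Delta\cap R_i|\le6\ell$ for every $\Delta$ in the class. For $i=0$, take all coordinates. For $i\ge1$, keep each coordinate independently with probability $2^{-i}$. Then $|\Delta\cap R_i|$ has mean in $(3\ell/2,3\ell]$, so by Chernoff's bound the condition fails for a given $\Delta$ with probability at most $2e^{-\ell}$. Since $2Ne^{-\ell}<1$, a suitable $R_i$ exists.

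For a nonempty class $i$, let $\mathcal T_i$ be the family of all subsets of the sets $\Delta\cap R_i$, with $\Delta$ in the class. For any set $E$ of coordinates, define
$$\chi(E)=\prod_i\ \sum_{T\in\mathcal T_i}(-1)^{|T|}\mathbf 1(T\subseteq E)=\sum_Te_T\mathbf 1(T\subseteq E),$$
where the last expression comes from multiplying out. We have $\chi(\emptyset)=1$. If $\Delta$ is in class $i$, the $i$-th factor of $\chi(\Delta)$ equals $\sum_{T\subseteq\Delta\cap R_i}(-1)^{|T|}=0$. Each factor has at most $N2^{6\ell}$ terms. So the $e_T$ are integers with $\sum_T|e_T|\le e^{C\omega}$, and $e_T=0$ unless $|T|\le C\omega$.

Let $g_T$ be the sum of the terms $\lambda_{\mathbf k'}\phi_{\mathbf k'}$ with $T\subseteq\Delta_{\mathbf k'}$. Then
$$\lambda_{\mathbf k}\phi_{\mathbf k}=\sum_Te_Tg_T.$$
Condition on the coordinates outside $T$, and expand $g$ in the remaining coordinates as in (4). The function $g_T$ is the part of this expansion with $j_m\ne k_m$ for all $m\in T$. Thus $|g_T|\le C^{|T|}\|c\|_\infty$, and (4) gives $\mathbb E|g_T/g|^\alpha\le C^{|T|}$. Since $\alpha\le1$ and the $e_T$ are integers,
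$$\mathbb E\,|\lambda_{\mathbf k}\phi_{\mathbf k}/g|^\alpha\le\sum_T|e_T|\,C^{|T|}\le e^{C\omega}.$$
Markov's inequality completes the proof. $\square$

The loss in Lemma 2 is quasi-polynomial when $r$ is of order $N$. We reduce it to a polynomial by a small change of measure in favor of one term.

**Lemma 3.** *Let $g=\sum\lambda_{\mathbf k}\phi_{\mathbf k}$ have at most $N$ terms, of any orders. Under a $D$-regular distribution,*
$$\mathbb P\Big(|g|\ge(8N)^{-C}\max_{\mathbf k}|\lambda_{\mathbf k}|\,e^{\mathbb E\log|\phi_{\mathbf k}|}\Big)\ge(8N)^{-C}.$$

*Proof. Step 1: uniform bounds.* Write $Y_j=\log|\psi_j|$. Tilt a marginal by $|\psi_j|^\eta$, where $0\le\eta\le2$. By (C1) and Jensen's inequality, the normalizing constant is bounded below, so the new density is at most a constant $D'$.

Under densities bounded by $D'$, (C1) gives the $Y_j$ uniformly exponential tails. In particular, $|\mathrm{Cov}(Y_i,Y_j)|\le C_2$. We also have $\mathrm{Var}(Y_j)\ge v>0$ for $j\ge1$. Indeed, with $a=e^{\mathbb EY_j}$, we have $|Y_j-\mathbb EY_j|\ge e^{-\beta}\big||\psi_j|-a\big|$. By (C1) applied to $\psi_j\pm a\psi_0$, the right side exceeds a fixed positive constant with probability at least $1/2$.

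Put $\ell=\log(8N)$ and $\sigma_{\mathbf k}=\sqrt{\ell\{r(\mathbf k)+\ell\}}$. Bernstein's inequality and a union bound give a constant $A$ with the following property. Under any $D'$-regular distribution, with probability at least $7/8$, every term has $\log|\phi_{\mathbf k}|$ within $A\sigma_{\mathbf k}$ of its mean.

*Step 2: tilting one term.* Let $\mathbf k^0$ maximize
$$\log|\lambda_{\mathbf k}|+\mathbb E\log|\phi_{\mathbf k}|+(A+1)\sigma_{\mathbf k},$$
and let $\Psi$ be the maximum. It is enough to show that $|g|\ge e^{\Psi-C\ell}$ with probability at least $e^{-C\ell}$.

Write $r_0=r(\mathbf k^0)$ and $\sigma=\sigma_{\mathbf k^0}$, and note that $\sigma\ge\ell$. Let $G\ge1$ be a constant chosen below. Set $\eta=G\sigma/r_0$ if $r_0\ge G\sigma$, and $\eta=0$ otherwise. Let $\tilde{\mathbb P}$ be the distribution tilted by $|\phi_{\mathbf k^0}|^\eta$, which is $D'$-regular.

The derivative of a tilted mean with respect to the tilt is a covariance. So the tilt raises the mean of $\log|\phi_{\mathbf k^0}|$ by at least $v\eta r_0$, and raises the mean of any $\log|\phi_{\mathbf k}|$ by at most $C_2G\sigma$. With $\tilde{\mathbb P}$-probability at least $7/8$, we thus have
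$$\log|\lambda_{\mathbf k^0}\phi_{\mathbf k^0}|\ge\Psi+v\eta r_0-(2A+1)\sigma,$$
and, for every term $\mathbf k$,
$$\log|\lambda_{\mathbf k}\phi_{\mathbf k}|\le\Psi+C_2G\sigma-\sigma_{\mathbf k}.$$

*Step 3: splitting by order.* Write $g=g_1+g_2$, where $g_1$ contains the terms with $\sigma_{\mathbf k}\le G^2\sigma$. These include $\mathbf k^0$, and their orders $r$ satisfy
$$\ell\log(2+r/\ell)\le\ell\log(2G^4\sigma^2/\ell^2)\le(2+4\log G)\sigma.$$
Apply Lemma 2 to $g_1$ under $\tilde{\mathbb P}$. Bound $g_2$ term by term, using $N\le e^\sigma/8$. With $\tilde{\mathbb P}$-probability at least $3/4$,
$$|g_1|\ge e^{\Psi+v\eta r_0-C_3(1+\log G)\sigma},\qquad |g_2|\le\tfrac18e^{\Psi-(G^2-C_2G-1)\sigma},$$
where $C_3$ does not depend on $G$. Choose $G$ so large that both $vG$ and $G^2-C_2G-1$ exceed $C_3(1+\log G)$. Then $|g|\ge\frac78|g_1|$ on this event.

*Step 4: removing the tilt.* If $\eta=0$, then $r_0<G\sigma$, so $\sigma^2=\ell r_0+\ell^2\le(G+1)\ell\sigma$. Hence $\sigma\le(G+1)\ell$, and the claim follows.

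If $\eta>0$, then $|g|\ge\frac78e^\Psi$ on the event above. The cumulant generating function of each tilted $Y_j$ has second derivative at most $C_2$ on $[0,2]$. Since $r_0\ge\ell$, this gives
$$\mathbb E\big(d\tilde{\mathbb P}/d\mathbb P\big)^2\le e^{C_2\eta^2r_0}\le e^{2C_2G^2\ell}.$$
By the Cauchy–Schwarz inequality, the event has $\mathbb P$-probability at least $\frac9{16}e^{-2C_2G^2\ell}$. $\square$

### A.3 Analysis of one batch

Call $g$ a *contrast for $\mathbf k$* if it has at most $2s$ terms, all of order less than $s$, and its coefficient at $\mathbf k$ equals one. Constants may now depend on $\varepsilon$.

We use the minimax theorem of Fan (1953). It gives $\min_x\sup_yF=\sup_y\min_xF$ when the real function $F$ is convex and continuous in $x$ on a compact convex set, and concave in $y$ on a convex set.

**Lemma 4.** *For $0<\varepsilon<\beta$, there is a finite set $\mathcal M$ of distributions with bounded densities, depending only on $\varepsilon$ and the basis, with the following property. Let $g$ be a contrast for $\mathbf k$, and let $\mathbf h$ be an ancestor of $\mathbf k$. Assume (C2) unless $\mathbf h=\mathbf 0$. Put $u=r(\mathbf h)$ and $t=r(\mathbf k)-u$. Then $\max_{\mu\in\mathcal M}\int(g^2\wedge1)\,d\nu_{\mathbf h,\mu}$ is at least each of*
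$$s^{-C}\min\big\{1,\ e^{2(\beta-\varepsilon)u+2(V-\varepsilon)t}\big\}\tag{5}$$
*and*
$$\exp\Big[\inf_{0<p\le2}\{p\beta u+t\Lambda(p)\}-3\varepsilon s-C\sqrt s\Big].\tag{6}$$

*Proof.* Let $\mu$ range over distributions with bounded densities. The minimax theorem applied to $(q,\mu)$ gives
$$\sup_\mu\min_{j\ge1}\int\log|\psi_j|\,d\mu=V,\qquad \sup_\mu\min_{j\ge1}\int|\psi_j|^p\,d\mu=e^{\Lambda(p)}.\tag{7}$$
Include in $\mathcal M$ a $\mu$ that comes within $\varepsilon$ of the first supremum. Under $\nu_{\mathbf h,\mu}$, we have $\mathbb E\log|\phi_{\mathbf k}|\ge(\beta-\varepsilon)u+(V-\varepsilon)t$. Lemma 3 then gives (5).

For (6), fix $(a,z)\in[0,1]^K\times[0,\beta]$ and consider
$$F_{a,z}(p,\mu)=pz+\sum_{j=1}^Ka_j\log\int|\psi_j|^p\,d\mu,\qquad 0\le p\le2.$$
This function is convex and continuous in $p$, concave in $\mu$, and zero at $p=0$. By the minimax theorem and (7), some $\mu$ satisfies
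$$\min_{0\le p\le2}F_{a,z}(p,\mu)>\inf_{0<p\le2}\{pz+\|a\|_1\Lambda(p)\}-\varepsilon.$$
Both sides are continuous in $(a,z)$. By compactness, finitely many $\mu$ serve all $(a,z)$, and we add them to $\mathcal M$.

Let $a_j=s^{-1}\#\{m:k_m=j,\ h_m=0\}$ and $z=(\beta-\varepsilon)u/s$, and take the corresponding $\mu$. Under $\nu_{\mathbf h,\mu}$, we have $|\phi_{\mathbf k}|\ge e^Z$, where
$$Z=(\beta-\varepsilon)u+\sum_{m:\,h_m=0}\log|\psi_{k_m}(x_m)|.$$
Let $p^*$ minimize $\Phi(p)=\log\mathbb Ee^{pZ}=sF_{a,z}(p,\mu)$ over $[0,2]$. Then
$$\Phi(p^*)\ge\inf_{0<p\le2}\{p\beta u+t\Lambda(p)\}-3\varepsilon s.$$

We now apply Cramér's change of measure. The distribution tilted by $e^{p^*Z}$ is $D$-regular for a constant $D$. Under it, $Z$ has mean $\Phi'(p^*)$ and variance at most $Cs$. By Chebyshev's inequality and Lemma 2, with tilted probability at least $3/4$,
$$|Z-\Phi'(p^*)|\le C\sqrt s\qquad\text{and}\qquad |g|\ge e^{Z-C\sqrt s}.$$
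The function $w(y)=\min(2y,0)-p^*y$ is $2$-Lipschitz. It vanishes at $y=\Phi'(p^*)$, because this derivative is zero if $0<p^*<2$, nonnegative if $p^*=0$, and nonpositive if $p^*=2$. Writing $\tilde{\mathbb E}$ for the tilted expectation, we conclude that
$$\mathbb E(g^2\wedge1)=e^{\Phi(p^*)}\,\tilde{\mathbb E}\big[(g^2\wedge1)e^{-p^*Z}\big]\ge e^{\Phi(p^*)-C\sqrt s}.\qquad\square$$

**Lemma 5.** *Let $\nu$ be a distribution on $[0,1]^d$, let $H$ be a set of indices, and let $0<\kappa\le1$. Suppose $\int(g^2\wedge1)\,d\nu\ge\kappa$ whenever $g$ is a contrast for a member of $H$. Let $f$ have at most $s$ terms, all of order less than $s$. Take $n_0=\lceil C_4s^4\kappa^{-1}\log(2/\kappa)\rceil$ independent runs from $\nu$, where $C_4$ is a sufficiently large constant. With probability at least $1-1/(4s)$, the fit in Step 3 of Algorithm 1 estimates every coefficient in $H$ to within $1/(4\sqrt s)$.*

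*Proof.* There are at most $(Kd+1)^{2s^2}\le e^{Cs^3}$ supports of at most $2s$ indices of order less than $s$. Consider the sets $\{\mathbf x:g(\mathbf x)^2>\tau\}$, where $g$ has such a support and $\tau>0$. For a fixed support, each set is a union of two half-spaces in at most $2s$ features. By Sauer's lemma, the shatter coefficient of the whole family satisfies $\log\mathcal S(2n_0)\le Cs^3+Cs\log(2n_0)$.

The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-\delta$, the empirical measure $\hat\nu$ satisfies
$$\nu(E)-\hat\nu(E)\le2\sqrt{\zeta\,\nu(E)},\qquad \zeta=\frac{\log\mathcal S(2n_0)+\log(4/\delta)}{n_0},$$
for every set $E$ in the family. This implies $\hat\nu(E)\ge\nu(E)/2-2\zeta$. Take $\delta=1/(8s)$; then $\zeta\le\kappa/8$ if $C_4$ is large. Integrating over $0<\tau<1$ shows that $\sum_ig(\mathbf x_i)^2\ge n_0\kappa/4$ for all contrasts for members of $H$.

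Let $g$ be the fitted function minus $f$. The least squares inequality gives $\sum_ig(\mathbf x_i)^2\le4\max_S\|\Pi_S\epsilon\|^2$. Here $\epsilon$ is the noise vector, and $\Pi_S$ projects onto the design columns of a support $S$ as above. By a chi-squared tail bound and a union bound, this is at most $Cs^3$ with probability at least $1-1/(8s)$.

If $g$ has coefficient $\lambda\ne0$ at some $\mathbf k\in H$, then $g/\lambda$ is a contrast for $\mathbf k$. Hence $\lambda^2\le Cs^3/(n_0\kappa)\le1/(16s)$. $\square$

### A.4 Proofs of Theorems 2 and 3

We first analyze Algorithm 1 when $U_B=s$, so that it uses at most $s$ batches. Suppose that, for every $b$, one of the bounds (5) and (6) is at least $\kappa_0\in(0,1]$ whenever $u=U_{b-1}$ and $0\le t\le U_b-U_{b-1}$.

Assume inductively that, before batch $b$, $\hat S$ is exactly the set of active effects of order at most $U_{b-1}$. By weak heredity, every active effect of higher order has an active ancestor of order $U_{b-1}$. So $H_b$ contains all active effects with orders from $U_{b-1}$ to $U_b$, and no effects remain if $A_b$ is empty. Since $|A_b|\le s$, the mixture in Step 2 satisfies Lemma 5 with $\kappa=\kappa_0/(s|\mathcal M|)$. Step 4 then selects exactly the active effects in $H_b$.

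With probability at least $3/4$, all batches succeed and $\|\hat f-f\|_2\le1/4$. Therefore
$$n_B(s,d)\le s^C\kappa_0^{-1}\log(2/\kappa_0).\tag{8}$$

*Proof of Theorem 2.* (a) The lower bound is trivial if $\Gamma=0$. Otherwise it follows from Theorem 1, because $\sup_q1/u_1(q)=\Gamma$. For the upper bound, take $B=1$ and $U_1=s$. By (6), we may take $\kappa_0=\exp(-\Gamma s-3\varepsilon s-C\sqrt s)$ in (8), and $\varepsilon$ is arbitrary.

(b) If $V>0$, choose $\varepsilon<V$. Then (5) gives $\kappa_0=s^{-C}$. Under strong heredity, let $H$ be the set of indices of order at most $\log_2s$. For any $V$, (5) shows that Lemma 5 applies with $\kappa=s^{-C}$. Keeping the fitted terms in $H$ gives a squared error of at most $2s/(16s)<1/4$.

(c) For the upper bound, use the design in (a) and return the least squares fit without thresholding. By Lemma 5, its squared error is at most $1/8$ with probability at least $3/4$, whatever the sizes of the coefficients.

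For the lower bound, take any $q$ and $p$. In the notation of Section A.1, let
$$f=\xi_{s-1}\varphi_{s-1}+\eta\sum_{r<s-1}\varphi_r,\qquad\eta>0.$$
Apply Lemma 1 with $\delta_i=f(\mathbf x_i)$. Under $Q$, the entire experiment is independent of $f$, for any number of batches. Hence $\limsup_{\eta\downarrow0}I\le ne^{(s-1)\Lambda_q(p)}$. As before, success requires $I\ge1/50$. Optimizing over $q$ and $p$ gives $n\ge e^{\Gamma(s-1)}/50$. $\square$

*Proof of Theorem 3.* (a) By (1), there are $p$ and $q$ with $\Lambda_q(p)<0$ and $1+p\beta/|\Lambda_q(p)|\le\rho+\delta$. Then (2) gives
$$u_b\le(\rho+\delta)u_{b-1}+1/|\Lambda_q(p)|.$$
Thus $u_B\le C(\rho+\delta)^B$, and Theorem 1 gives the lower bound.

For the upper bound, choose $\varepsilon$ so small that
$$\rho_\varepsilon:=1+\frac{\beta-\varepsilon}{|V|+\varepsilon}\ge\rho-\delta.$$
Take $U_b=\lceil s\rho_\varepsilon^{\,b-B}\rceil$ for $1\le b\le B$, omitting any batch with $U_b=U_{b-1}$. For $b\ge2$, we have $U_b-U_{b-1}\le(\rho_\varepsilon-1)U_{b-1}+1$, so (5) is at least $s^{-C}$. For $b=1$, it is at least $s^{-C}e^{-CU_1}$. The claim follows from (8).

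(b) Theorem 1 with $q=q^*$ gives the lower bound. For the upper bound, write $u_b=u_b(q^*)$, and take $L=s/u_B$ and $U_b=\lceil Lu_b\rceil$. These integers are strictly increasing for large $s$. In batch $b$, we have $u\ge Lu_{b-1}$ and $t\le L(u_b-u_{b-1})+1$. If $\Lambda(p)<0$, then (2) and (C3) give
$$p\beta u+t\Lambda(p)\ge p\beta Lu_{b-1}-L(1+p\beta u_{b-1})-\Gamma=-L-\Gamma.$$
The same bound is trivial if $\Lambda(p)\ge0$. By (6) and (8), $\log n_B(s,d)\le s/u_B+3\varepsilon s+o(s)$, and $\varepsilon$ is arbitrary. $\square$

### A.5 Proof of Theorem 4

*Proof of (b).* We use the Fejér weights $q_j^*=2(K+1-j)/\{K(K+1)\}$. Weights of this kind are classical for bounding products of sines (Atkinson, 1961). With $z=e^{4\pi ix}$, we have $\sqrt2|\psi_j(x)|=|1-z^j|$, so
$$\sum_{j=1}^Kq_j^*|\psi_j(x)|^p=2^{-p/2}\binom{K+1}2^{-1}\sum_{0\le a<a'\le K}|z^a-z^{a'}|^p.$$

By Cohn and Kumar (2007, Theorem 1.2), the regular polygon minimizes $\sum_{a<a'}w(|z_a-z_{a'}|^2)$ among configurations of $K+1$ points on the unit circle, for every completely monotonic $w$ on $(0,4]$. Apply this to $w(t)=4-t^{p/2}$, allowing coincident points by continuity. It shows that $\Lambda_{q^*}(p)$ is at most the first expression in (3).

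Conversely, let $x$ be uniform on $\{a/(2K+2):1\le a\le K\}$. Since $K+1$ is prime, multiplication by $j$ permutes the nonzero residues modulo $K+1$. So $\log\mathbb E|\psi_j(x)|^p$ equals the first expression in (3) for every $j\ge1$. That expression is therefore a lower bound for every $\Lambda_q(p)$. This proves (C3) and the formula for $\Lambda$. The formula for $V$ follows from (1) and the identity $\prod_{j=1}^K2\sin\{\pi j/(K+1)\}=K+1$. $\square$

*Proof of (a).* By definition, $V$ is nonincreasing in $K$. Part (b) gives $V=\frac14\log(5/4)>0$ at $K=4$, and $V=\frac16\log(7/8)<0$ at $K=6$. It remains to treat $K=5$.

Take $q=w/9$ with $w=(3,2,2,1,1)$. It suffices to show that
$$W(\vartheta)=\sum_{j=1}^5w_j\log|2\sin j\vartheta|$$
has maximum less than $\frac92\log2=3.119\ldots$. The function $W$ is even and $\pi$-periodic, so we restrict to $[0,\pi/2]$. Between consecutive singularities, $W''\le-\sum_jw_jj^2=-70$. On each such interval, therefore,
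$$W(\vartheta)\le W(\vartheta_0)+W'(\vartheta_0)^2/140$$
for any point $\vartheta_0$ of the interval. Direct evaluation gives the following upper bounds, with derivatives taken in radians.

| Interval | $\vartheta_0$ | $W(\vartheta_0)$ | $\lvert W'(\vartheta_0)\rvert$ | Maximum of $W$ |
|---|---|---|---|---|
| $(0^\circ,36^\circ)$ | $28^\circ$ | 3.07 | 1.4 | 3.09 |
| $(36^\circ,45^\circ)$ | $40^\circ$ | 2.45 | 3.6 | 2.55 |
| $(45^\circ,60^\circ)$ | $52^\circ$ | 2.90 | 3.8 | 3.01 |
| $(60^\circ,72^\circ)$ | $66^\circ$ | 2.33 | 8.0 | 2.79 |
| $(72^\circ,90^\circ)$ | $78^\circ$ | 2.96 | 1.1 | 2.97 |

Thus $\max W\le3.09$, and $V<0$ at $K=5$. $\square$
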